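\documentclass[aps,pra,onecolumn,amsmath,amssymb,10pt]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{A short proof of efficient learning for $t$-doped and Gaussian-entanglable bosonic unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao and Zhuang gave protocols that learn $t$-doped Gaussian unitaries and Gaussian-entanglable unitaries on $m$ modes with $\poly(m)$ queries, using coherent probes, Gaussian unitaries and heterodyne detection. We give a short, self-contained proof of both theorems. One covariance estimate makes the outer Gaussian layer passive. In the doped case, a least-squares fit then confines the problem to a constant number of modes. In the Gaussian-entanglable case, maximizing one score separates the output modes, and an elementary inequality replaces the Darmois--Skitovich theorem. Errors are followed through every stage, and no dynamical-energy, gap or stability condition is needed. Both query bounds are also polynomial in the energies and the inverse accuracy. At fixed evaluation energy and accuracy our probes carry $O(m)$ photons per mode, and we show that $\Omega(m/\log m)$ are necessary.
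\end{abstract}

\maketitle

A general bosonic unitary cannot be learned with a number of queries polynomial in the number of modes~\cite{ZZ}, whereas a Gaussian unitary can~\cite{Fanizza}. Between these cases, polynomial bounds were first obtained for states: $t$-doped states~\cite{Mele}, Gaussian-entanglable states~\cite{GE}, and Fock states transformed by a Gaussian unitary~\cite{Iosue}. Doped fermionic unitaries were treated in Refs.~\cite{Iyer,Austin}.

Zhao and Zhuang~\cite{ZZ} reached bosonic unitaries, with one theorem for the $t$-doped family and one for the Gaussian-entanglable family. Theirs is the only earlier proof we know. It develops exact Darmois--Skitovich and activation theorems with block versions, classifies the remaining gauge freedom, and constructs two learners for uncalibrated probes. It also calls on multimode shadow tomography~\cite{GE} and Gaussian-unitary learning~\cite{Fanizza}. The stages are joined under a stated perturbative assumption, by which each is analyzed as if the earlier ones were exact.

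Here we prove both theorems without this machinery or that assumption. The doped theorem takes three short lemmas, and the Gaussian-entanglable theorem takes two more. The simplification comes from never identifying the hidden decomposition. We optimize a score for which the true decomposition is optimal, and show that every nearly optimal choice serves equally well.

Several ideas are borrowed, although we prove what we use. The compression of doped circuits is from Ref.~\cite{Mele}, and counter-rotation by a covariance estimate is from Refs.~\cite{Mele,GE,ZZ}. From Ref.~\cite{ZZ} we take the treatment of heterodyne outcomes as linearly mixed independent variables, the use of double and triple overlaps to fix amplitudes and phases, and the synthesis of Fock states from rings of coherent states. Our score combines two devices of classical source separation: maximizing non-Gaussianity~\cite{Huber,Comon} and jointly diagonalizing varying covariances~\cite{PC}. It measures non-Gaussianity in the Fourier metric of Ref.~\cite{GTW}.

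\section{Results}

Let $H=\hat n+m/2$, where $\hat n$ is the total photon number, and write $\mathcal U(\rho)=U\rho U^\dagger$. The error $\|\mathcal U-\widetilde{\mathcal U}\|_\diamond^{mE}$ is the supremum of the trace-norm difference of the outputs, over inputs of mean energy at most $mE$ that may be entangled with a reference. Given $E\ge\frac12$ and $\epsilon,\delta\in(0,1)$, put
\begin{equation}
J=\lceil 64mE/\epsilon^2\rceil,\qquad r=\sqrt J,\qquad
B=\{\alpha\in\C^m:|\alpha|^2\le(m+1)J\}.
\end{equation}
A \emph{query} prepares a coherent state $\ket\alpha$ with $\alpha\in B$, applies $U$ once, applies a Gaussian unitary, and heterodynes every mode. The probe energy per mode is therefore $E_{\rm probe}=O(mE/\epsilon^2)$. Our only energy hypothesis is the output bound of Ref.~\cite{ZZ} for these probes:
\begin{equation}\label{energy}
\|HU\ket\alpha\|\le mE_{\rm II}\qquad(\alpha\in B).
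\end{equation}
The learner knows the numerical parameters and the family to which $U$ belongs.

\subsection{Probe energy}

In the main text of Ref.~\cite{ZZ}, as here, $E_{\rm probe}$ bounds the probes that the protocol chooses to use. The supplemental version of their doped theorem also lists it among the parameters held fixed as $m$ grows. No protocol can meet that additional requirement, because an admissible input may put all its photons into one hidden mode.

\begin{proposition}[Necessary probe energy]\label{lower}
Let $N=\lfloor m(E-\frac12)\rfloor\ge1$, $\epsilon<1$ and $\delta\le\frac13$. Consider the photon-number-conserving unitaries formed by one single-mode gate between two passive layers. Learning them from coherent probes of energy at most $mE_{\rm probe}$ takes at least $\frac19\bigl(1+\frac1{2E_{\rm probe}}\bigr)^{N/2}$ uses of $U$, even with arbitrary adaptive measurements.
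\end{proposition}

Thus, at fixed $E>\frac12$, polynomial query complexity for either family below requires $E_{\rm probe}=\Omega(m/\log m)$. The proof is in Supplemental Note III.

\subsection{$t$-doped Gaussian unitaries}

A $t$-doped unitary is a product $G_tW_tG_{t-1}\cdots W_1G_0$, where each $G_i$ is Gaussian and each $W_i$ acts on at most $\kappa$ modes. Move all Gaussian layers to the left. Each conjugated gate is a function of at most $2\kappa$ linear combinations of quadratures, so it acts on the modes of a subspace of $\C^m$ of dimension at most $2\kappa$. Summing these subspaces gives
\begin{equation}\label{doped}
U=G\,(W\otimes1)\,P,
\end{equation}
with $G$ Gaussian, $P$ passive, and $W$ acting on $k=\min\{m,2\kappa t\}$ modes.

\begin{theorem}[Learning $t$-doped unitaries]\label{thm1}
Fix $\kappa t$. There is a protocol that, for every $t$-doped $U$ satisfying Eq.~\eqref{energy}, returns a unitary $\widetilde U$ with $\|\mathcal U-\widetilde{\mathcal U}\|_\diamond^{mE}\le\epsilon$ with probability at least $1-\delta$. Its number of queries is
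\begin{equation}\label{cost}
M=\poly\bigl(m,E,E_{\rm II},1/\epsilon,\log(1/\delta)\bigr).
\end{equation}
\end{theorem}

This gives Theorem 1 of Ref.~\cite{ZZ} without its dynamical-energy and stability conditions, and with polynomial dependence on the parameters held fixed there. The protocol has three steps.
\begin{enumerate}
\item[(1)] \emph{Gaussian counter-rotation.} Estimate the mean and covariance of $U\ket0$. Apply the Gaussian unitary that normalizes them to all later outputs.
\item[(2)] \emph{Least-squares fit.} Find $k$ output modes outside which the device acts almost as a known interferometer.
\item[(3)] \emph{Few-mode tomography and assembly.} Reconstruct these $k$ modes on a grid of probes, and choose a few-mode unitary that matches the results.
\end{enumerate}
The analysis, in Supplemental Note II, uses only Lemmas~\ref{est}--\ref{white} of Methods.

\subsection{Gaussian-entanglable unitaries}

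A Gaussian-entanglable unitary has the form
\begin{equation}\label{ge}
U=G\Bigl(\bigotimes_j W_j\Bigr)P,
\end{equation}
with $G$ Gaussian, $P$ passive, and arbitrary single-mode unitaries $W_1,\dots,W_m$.

\begin{theorem}[Learning Gaussian-entanglable unitaries]\label{thm2}
The conclusion of Theorem~\ref{thm1}, including Eq.~\eqref{cost}, holds for Gaussian-entanglable unitaries satisfying Eq.~\eqref{energy}.
\end{theorem}

This gives Theorem 2 of Ref.~\cite{ZZ} without its dynamical-energy condition or its intermediate energy parameter $E^{**}$. After the same counter-rotation, the protocol finds the output interferometer by maximizing a score. It reads the input interferometer from overlaps of single-mode states, and then learns each gate from calibrated probes. The analysis is in Supplemental Note I.

\subsection{Structural results}

Two estimates explain why Theorem~\ref{thm2} needs no gap assumption. Lemma~\ref{DS} shows that a candidate interferometer which splits a hidden mode between two outputs loses score. The loss is at least the product of a measure of splitting and a measure of non-Gaussianity of the gate on that mode. Lemma~\ref{act} shows that, when the second factor is small, the normalized gate is close to a phase rotation. At a near-maximum, each hidden mode is therefore either isolated or carries a gate that can be absorbed into an interferometer. The learner never has to decide which case holds.

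\section{Discussion}

Lemmas~\ref{DS} and~\ref{act} are finite-error substitutes for the Darmois--Skitovich and activation theorems of Ref.~\cite{ZZ}, in the special case that learning requires. A stable Darmois--Skitovich theorem for two inputs was proved earlier by Cuesta~\cite{Cuesta}.

As in Ref.~\cite{ZZ}, efficiency refers to queries. We have not optimized the exponents, and we claim no polynomial running time for the classical fits. The proof also relies on a passive input layer, so it leaves the case of an active input layer in Eq.~\eqref{ge} open.

\section*{Methods}

\noindent\textbf{Preliminary}\smallskip

We identify a passive unitary with its $m\times m$ matrix, so that $P\ket\alpha=\ket{P\alpha}$. A subspace $X\subset\C^m$ also denotes its projector and its modes, so that $\ket\alpha=\ket{X\alpha}\otimes\ket{(1-X)\alpha}$. Up to a phase, $\ket\alpha$ and $\ket{\alpha'}$ are within distance $|\alpha-\alpha'|$. Displacement operators are written $D(\xi)$, and the vacuum has covariance matrix $1$. We use Williamson's theorem~\cite{Serafini}: every quantum covariance matrix equals $S\nu S^{\mathsf T}$, where $S$ is symplectic and $\nu\ge1$ is diagonal and commutes with the symplectic form $\Omega$.

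\emph{Errors.} Put $\Lambda=m+E+E_{\rm II}+1/\epsilon$, and let $\eta\in(0,1)$ be a precision parameter. Below, $\poly$ denotes a bound $\Lambda^C$, and
\[
x\approx y\quad\text{means}\quad\|x-y\|\le\Lambda^C\eta^{c}.
\]
The constants $C,c>0$ depend only on the block size $k$, which is $1$ for Theorem~\ref{thm2}. We use the trace norm for states and the operator norm for other operators. A bound $x\approx0$ survives square roots, multiplication by $\poly$, and summation of $\poly$ many terms with common constants. The proof has a bounded number of such steps. Hence a single choice $\eta=\Lambda^{-C'}$ makes all errors smaller than any prescribed $1/\poly$.

To \emph{fit} means to choose, from a stated family, an element whose estimated objective is within $\eta$ of optimal. Fitted gates may be taken to move only finitely many Fock levels, since such unitaries are strongly dense.

\emph{Tame vectors.} Call a unit vector $\phi$ \emph{tame} if $\|H\phi\|\le\poly$. If $A$ is a polynomial of degree at most two in the ladder operators, with coefficients bounded by $s$, then $\|A\phi\|\le Cm^2s\|H\phi\|$. This has three consequences.
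\begin{enumerate}
\item[(T1)] A Gaussian unitary $G$ with polynomially bounded symplectic matrix and displacement preserves tameness. (Take $A=G^\dagger HG$.)
\item[(T2)] A Gaussian unitary with matrix $\approx1$ and displacement $\approx0$ moves tame vectors by $\approx0$, up to a fixed phase. (Apply $\|(e^{iA}-1)\phi\|\le\|A\phi\|$ to its two factors.)
\item[(T3)] The first and second moments of tame vectors $\phi,\phi'$ differ by at most $\poly\,\|\phi-\phi'\|$.
\end{enumerate}

\emph{Closeness of unitaries.} A \emph{test vector} is either a unit vector with at most $J$ photons or a coherent state with $|\alpha|\le r$. Write $U\simeq V$ if there is one phase $\theta$ with $U\psi\approx e^{i\theta}V\psi$ for all test vectors. This relation is preserved by unitaries on the left and by passive unitaries on the right. It is also preserved by tensor products, as one sees by replacing one factor at a time.

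It suffices to find $\widetilde U\simeq U$. Indeed, let $\Pi$ project onto at most $J$ photons. A purified input $\Psi$ of energy at most $mE$ has $\|(1-\Pi)\Psi\|\le\sqrt{mE/J}\le\epsilon/8$. Once $\|(\widetilde U-e^{i\theta}U)\Pi\|\le\epsilon/4$, the outputs differ by at most $\epsilon/2$ as vectors, and hence by at most $\epsilon$ in trace norm.

\emph{Elementary facts.} Throughout, $\Ex_\alpha$ is the uniform average over $B$.
\begin{enumerate}
\item[(F1)] If $\dim Y=\ell$, the cylinder $\{|Y\alpha|^2\le J,\ |(1-Y)\alpha|^2\le mJ\}$ fills a fraction $\binom m\ell m^{m-\ell}/(m+1)^m\ge\ell^{-\ell}/e$ of $B$. On the cylinder, $Y\alpha$ is uniform in the ball of radius $r$ and independent of $(1-Y)\alpha$.
\item[(F2)] On a ball of radius $r$ in bounded dimension, a nonnegative $\poly$-Lipschitz function with mean $\approx0$ is $\approx0$ everywhere. Indeed, a value $s$ forces values at least $s/2$ within distance $s/\poly$.
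\item[(F3)] If a unitary matrix satisfies $Qv\approx v$ for all unit $v\perp Y$, then $Q\approx Q_Y\oplus1$ with $Q_Y$ unitary on $Y$. Indeed, also $Q^\dagger v\approx v$, so the off-diagonal blocks are $\approx0$, and we take the polar part of $YQY$.
\item[(F4)] Single-mode coherent states $\rho_0,\rho_1,\rho_2$ with amplitudes $\beta,\beta+h,\beta+h'$ satisfy
\[
\Tr\rho_0\rho_1=e^{-|h|^2},\qquad \Tr\rho_0\rho_1\rho_2=e^{-|h|^2-|h'|^2+\bar hh'}.
\]
These traces are unitarily invariant. For $|h|,|h'|\le1$ their moduli are at least $e^{-3}$ and their arguments lie in $[-1,1]$. Knowing the pair and triple traces up to $\approx0$ therefore determines $|h|$, $|h'|$ and then $\bar hh'$ up to $\approx0$.
\end{enumerate}

\medskip\noindent\textbf{Estimation by Gaussian measurements}\smallskip

The first lemma collects standard estimation procedures. Part (c) is characteristic-function tomography~\cite{VR} with finite squeezing.

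\begin{lemma}[Measurable quantities]\label{est}
Gaussian unitaries and heterodyne detection on $\poly(\Lambda,1/\eta,\log(1/\delta))$ separate copies of a tame state give the following, with error $\approx0$ and failure probability at most $\delta$:
\begin{enumerate}
\item[(a)] its first and second moments;
\item[(b)] the function $\chi(\xi)=\Ex\,e^{i\operatorname{Re}\xi^\dagger Z}$ of its heterodyne outcome $Z$, simultaneously for all $|\xi|\le1/\eta$;
\item[(c)] its reduced state $\rho$ on any prescribed subspace of dimension $\ell\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The moments of $Z$ are the antinormally ordered moments of the state, and $\Ex|Z|^4\le\poly$. Use medians of means.

(b) The function $\chi$ is $\poly$-Lipschitz. Apply Hoeffding's inequality and a union bound on an $\eta$-net of the ball, which needs at most $(3/\eta^2)^{2m}$ points.

(c) For any state, $\Ex\,e^{i\operatorname{Re}\xi^\dagger Z}=e^{-|\xi|^2/8}\langle D(i\xi/2)\rangle$. Any nonzero displacement is conjugate to $D(ie_1/2)$ by a Gaussian unitary. So $\Tr\rho D(\xi)$ is, for each $\xi$, the mean of a measurable variable of modulus $e^{1/8}$. Estimate it within $\eta^{\ell+1}$ on an $\eta^{\ell+1}$-net of $\{|\xi|\le1/\eta\}\subset\C^\ell$. Fit to these values a state $\sigma$ obeying the same known bound $\bar n\le\poly$ on its mean photon number.

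The identity $D(\xi+v)=D(v/2)D(\xi)D(v/2)$ shows that both characteristic functions are $\poly$-Lipschitz. They therefore agree within $\poly\,\eta^{\ell+1}$ on the whole ball. Now use Plancherel's identity $\|A\|_2^2=\pi^{-\ell}\int|\Tr AD(\xi)|^2\,d\xi$. It gives
\[
\pi^{-\ell}\int|\xi|^2\,|\Tr\rho D(\xi)|^2\,d\xi=\sum_j\|[a_j,\rho]\|_2^2\le\poly,
\]
and likewise for $\sigma$. So the ball and its complement each contribute at most $\poly\,\eta^2$ to $\|\rho-\sigma\|_2^2$. Truncation at $K$ photons gives $\|\rho-\sigma\|_1\le(K+1)^{\ell/2}\|\rho-\sigma\|_2+4\sqrt{\bar n/K}$. Take $K=\lceil\eta^{-1/\ell}\rceil$.
\end{proof}

By sampling probes from $B$ and applying (a) and Hoeffding's inequality, we can also estimate $\Ex_\alpha$ of any monomial of bounded degree in $\alpha$, $\bar\alpha$ and the output moments. Both protocols make polynomially many estimates. We divide $\delta$ among them and assume from now on that all succeed. Since $1/\eta\le\poly$, this accounts for Eq.~\eqref{cost}.

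\medskip\noindent\textbf{Few-mode unitaries from coherent probes}

\begin{lemma}[Coherent states suffice]\label{few}
Let $W,W'$ be unitaries on a bounded number of modes.
\begin{enumerate}
\item[(a)] If $W\ket\beta\approx f(\beta)W'\ket\beta$ for all $|\beta|\le r$, with arbitrary phases $f(\beta)$, then $W\simeq W'$.
\item[(b)] If $W\ket\beta$ is tame for all $|\beta|\le r$, then $W\psi$ is tame for every test vector $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), unitarity gives $\langle\beta|\gamma\rangle\approx\overline{f(\beta)}f(\gamma)\langle\beta|\gamma\rangle$. Thus $f(\beta)\approx f(\gamma)$ when $|\beta-\gamma|\le1$. Walking to the origin in $\lceil r\rceil$ steps gives $f(\beta)\approx f(0)$.

In one mode,
\[
\ket n=\Bigl(\frac{e^nn!}{n^n}\Bigr)^{1/2}\int_0^{2\pi}e^{-in\varphi}\,\ket{\sqrt n\,e^{i\varphi}}\,\frac{d\varphi}{2\pi},
\]
and the prefactor is $O((n+1)^{1/4})$. There are only $\poly$ many Fock states with at most $J$ photons. Taking tensor products and sums, every test vector is therefore a superposition of coherent states with $|\beta|\le r$, with total absolute weight at most $\poly$. Apply $W-f(0)W'$ to this superposition for (a), and $HW$ for (b).
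\end{proof}

\medskip\noindent\textbf{Gaussian counter-rotation}\smallskip

Both families have the form \eqref{ge}, with the $W_j$ acting on disjoint blocks of at most $k$ modes. By moving a Gaussian unitary on each block into $G$, we may assume that every $W_j\ket0$ has mean zero and covariance in Williamson normal form. Factors $W_j=1$ are unchanged.

\begin{lemma}[Reduction to a passive output layer]\label{white}
Vacuum probes yield a Gaussian unitary $\hat G$ with the following property. For some passive $L$ and a suitable global phase of $\hat G$,
\begin{equation}\label{U0}
\hat G^\dagger U\psi\approx U_0\psi,\qquad U_0=L\Bigl(\bigotimes_jW_j\Bigr)P,
\end{equation}
whenever $\psi$ is a test vector or a probe from $B$. Both sides are tame.
\end{lemma}

\begin{proof}
Let $G$ have symplectic matrix $S$ and displacement $z$. Then $U\ket0$ has mean $z$ and covariance $\Gamma=S\nu S^{\mathsf T}\ge SS^{\mathsf T}$. By Eq.~\eqref{energy}, $z$, $S^{\pm1}$ and $\nu$ are polynomially bounded. By (T1), $G^\dagger U\ket\alpha$ is tame for $\alpha\in B$, and hence so is each $W_j\ket\beta$ with $|\beta|\le r$. Since $H$ is a sum over blocks, Lemma~\ref{few}(b) shows that $G^\dagger U\psi$ is also tame for all test vectors.

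Estimate $\hat z\approx z$ and $\hat\Gamma\approx\Gamma$, adding a small multiple of $1$ so that $\hat\Gamma\ge\Gamma$. Write $\hat\Gamma=\hat S\hat\nu\hat S^{\mathsf T}$ in Williamson form. Let $\hat G$ have matrix $\hat S$ and displacement $\hat z$, which are polynomially bounded as above.

Put $T=\hat S^{-1}S$ and $T'=(T^{\mathsf T})^{-1}=\Omega T\Omega^{-1}$. From $T\nu T^{\mathsf T}\approx\hat\nu$ we get $T\nu\approx\hat\nu T'$. Conjugation by $\Omega$ gives $T'\nu\approx\hat\nu T$. Subtracting,
\[
(T-T')\nu+\hat\nu(T-T')\approx0.
\]
The $(i,j)$ entry is $(\hat\nu_i+\nu_j)(T-T')_{ij}$, and $\hat\nu_i+\nu_j\ge2$. Hence $T\approx T'$, that is, $TT^{\mathsf T}\approx1$. Both factors of the polar decomposition $T=(TT^{\mathsf T})^{1/2}L$ are symplectic, and $L$ is orthogonal and thus passive. The Gaussian unitary $\hat G^\dagger GL^\dagger$ has matrix $\approx1$ and displacement $\approx0$. Apply (T2) to the tame vector $U_0\psi$.
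\end{proof}

We apply $\hat G^\dagger$ after every later use of $U$. By Eq.~\eqref{U0} and (T3), the estimates of Lemma~\ref{est} are then valid for $U_0\ket\alpha$, with error $\approx0$.

\medskip\noindent\textbf{A Darmois--Skitovich inequality}\smallskip

For the next two lemmas, let $U_0$ be as in Eq.~\eqref{U0} with single-mode gates. For a complex random variable with $\Ex\zeta=\Ex\zeta^2=0$, define
\begin{equation}\label{d}
d(\zeta)=\sup_{\omega\ne0}\frac{\bigl|\Ex\,e^{i\operatorname{Re}\bar\omega\zeta}-e^{-|\omega|^2\Ex|\zeta|^2/4}\bigr|}{|\omega|^{5/2}}.
\end{equation}
The two terms agree to second order in $\omega$, so the ratio is at most
\begin{equation}\label{tails}
\min\bigl\{C\,\Ex|\zeta|^3\,|\omega|^{1/2},\ 2|\omega|^{-5/2}\bigr\}.
\end{equation}
Both terms factorize over independent summands, with factors of modulus at most one. Replacing one factor at a time gives, for independent $\zeta_j$,
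\begin{equation}\label{sub}
d\Bigl(\sum_ju_j\zeta_j\Bigr)\le\sum_j|u_j|^{5/2}d(\zeta_j).
\end{equation}

The heterodyne outcome of $U_0\ket0$ is $Z=L\zeta$, where the $\zeta_j$ are the independent heterodyne outcomes of the states $W_j\ket0$. Our normalization gives $\Ex\zeta_j=\Ex\zeta_j^2=0$. Put $d_j=d(\zeta_j)$.

Let $n_j(\beta)=\langle a^\dagger a\rangle-|\langle a\rangle|^2$ in the state $W_j\ket\beta$, and let $v_j$ be its variance for $\beta$ uniform in the disc $|\beta|\le r$. In the state $U_0\ket\alpha$, the matrix $N(\alpha)_{il}=\langle a_l^\dagger a_i\rangle-\langle a_l^\dagger\rangle\langle a_i\rangle$ equals $L\operatorname{diag}\bigl(n_j((P\alpha)_j)\bigr)L^\dagger$. Give each unitary matrix $L'$ the score
\begin{equation}\label{score}
\mathcal S(L')=\sum_id\bigl((L'^\dagger Z)_i\bigr)-\Ex_\alpha\sum_{i\ne l}\bigl|(L'^\dagger N(\alpha)L')_{il}\bigr|^2.
\end{equation}

\begin{lemma}[Splitting a mode lowers the score]\label{DS}
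Let $s_j$ be the second largest modulus in column $j$ of $F=L'^\dagger L$, with $s_j=0$ if $m=1$. For every $j$,
\[
\mathcal S(L)-\mathcal S(L')\ge\tfrac17\,s_j^4\,(d_j+v_j).
\]
\end{lemma}

\begin{proof}
We have $\mathcal S(L)=\sum_jd_j$. The columns of $F$ are unit vectors, so $s_j^2\le\frac12$ and
\[
\sum_i|F_{ij}|^{5/2}\le1-s_j^2\bigl(1-s_j^{1/2}\bigr)\le1-s_j^2/7.
\]
By Eq.~\eqref{sub}, the first sum in $\mathcal S(L')$ is at most $\mathcal S(L)-\sum_js_j^2d_j/7$.

Now fix $j$, and let $i\ne l$ index the two largest entries of column $j$. The vector $\beta=P\alpha$ is uniform in $B$. The $(i,l)$ entry of $L'^\dagger N(\alpha)L'$ is $F_{ij}\bar F_{lj}\,n_j(\beta_j)$ plus a function of the other coordinates of $\beta$. On the cylinder (F1) for coordinate $j$, these two terms are independent, so the entry has mean square at least $s_j^4v_j$. The cylinder has probability at least $1/e$. The subtracted term is therefore at least $s_j^4v_j/e$.
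\end{proof}

\medskip\noindent\textbf{Activation with finite error}\smallskip

Like the proof of Hudson's theorem~\cite{Hudson}, the next argument uses the entire function attached to a pure state.

\begin{lemma}[Undetected gates are rotations]\label{act}
If $d_j+v_j\approx0$, then $W_j\simeq e^{i\theta a^\dagger a}$ for some $\theta$.
\end{lemma}

\begin{proof}
Drop the index $j$, and put $\sigma^2=\Ex|\zeta|^2=1+n(0)\le\poly$.

\emph{The vacuum output is nearly vacuum.} Both terms in the numerator of Eq.~\eqref{d} have modulus at most $e^{-|\omega|^2/8}$, by the identity in the proof of Lemma~\ref{est}(c). Their difference is thus at most $(2d\,|\omega|^{5/2}e^{-|\omega|^2/8})^{1/2}$, whose integral is $O(\sqrt d)$. By Fourier inversion, the density of $\zeta$ is uniformly $\approx e^{-|y|^2/\sigma^2}/(\pi\sigma^2)$. This density is $|\bra yW\ket0|^2/\pi=e^{-|y|^2}|g(\bar y)|^2/\pi$ with $g$ entire. Hence
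\[
\sigma^2|g(y)|^2\approx e^{|y|^2n(0)/\sigma^2}\qquad(|y|\le1).
\]
In particular $g$ has no zero in the unit disc, so $|g(0)|\ge\min_{|y|=1}|g(y)|$. This forces $e^{n(0)/\sigma^2}\approx1$, and so $n(0)\approx0$.

\emph{All outputs are nearly coherent.} The function $n$ is $\poly$-Lipschitz by (T3). Since $v\approx0$, (F2) gives $n(\beta)\approx n(0)\approx0$ for $|\beta|\le r$. Let $\mu(\beta)=\langle a\rangle$ in the state $W\ket\beta$, so that $\mu(0)=0$. Then $n(\beta)$ is the mean photon number of $D(\mu(\beta))^\dagger W\ket\beta$. Hence $W\ket\beta\approx\ket{\mu(\beta)}$ up to a phase.

\emph{The amplitude map is nearly a rotation.} Put $\Delta_h=\mu(\beta+h)-\mu(\beta)$. By (F4), $\bar\Delta_h\Delta_{h'}\approx\bar hh'$ whenever $|h|,|h'|\le1$ and the three points lie in the disc. Expanding the square gives $|\Delta_h+\Delta_{-h}|^2\approx0$. Summing these second differences along the segment from $0$ to $\gamma$ gives $\mu(\gamma)\approx\lceil r\rceil\,\mu(\gamma/\lceil r\rceil)$ for $|\gamma|\le r$. At $\beta=0$ the same relation gives $|\mu(1)|\approx1$ and $\overline{\mu(1)}\mu(h)\approx h$ for $|h|\le1$. Thus $\mu(\gamma)\approx e^{i\theta}\gamma$ with $\theta=\arg\mu(1)$. Lemma~\ref{few}(a) completes the proof.
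\end{proof}

\section*{Supplemental Note I: Learning Gaussian-entanglable unitaries}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\emph{Step 1: counter-rotation.} Obtain $\hat G$ and $U_0$ from Lemma~\ref{white}.

\emph{Step 2: output interferometer.} The score can be estimated up to $\approx0$ for all $L'$ at once. Its second term is a polynomial in the entries of $L'$ and their conjugates, whose coefficients are probe averages of products of moments. For the first term, let $\tau\approx0$ be a known bound on the errors in Lemma~\ref{est}(a,b) for $U_0\ket0$. By Eq.~\eqref{tails}, restricting the supremum in Eq.~\eqref{d} to $\tau^{1/5}\le|\omega|\le1/\eta$ changes it by $\approx0$. In that range the ratio is known within $\poly\,\tau^{1/2}$.

Fit a maximizer $\hat L$ and put $F=\hat L^\dagger L$. Lemma~\ref{DS} gives a common bound $s_j^4(d_j+v_j)\le\tau'\approx0$. Let $A=\{j:s_j\le\tau'^{1/8}\}$. This set is used only in the analysis.

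For $j\notin A$ we have $d_j+v_j\le\tau'^{1/2}$, so Lemma~\ref{act} applies. Thus $\bigotimes_jW_j\simeq W_A\Theta$, where $W_A=\bigotimes_{j\in A}W_j$ and $\Theta$ is a diagonal passive unitary.

For $j\in A$, column $j$ of $F$ is $\approx$ a basis vector times a phase. By orthogonality, distinct columns give distinct basis vectors. Hence there is a permutation with phases, $\Sigma$, such that $\Sigma^\dagger Fe_j\approx e_j$ for $j\in A$. By (F3), $F\approx\Sigma F_0$, where $F_0$ acts only on the modes outside $A$ and so commutes with $W_A$. The outputs of test vectors are tame, so (T2) gives
\[
\hat L^\dagger U_0=F\Bigl(\bigotimes_jW_j\Bigr)P\simeq\Sigma F_0W_A\Theta P=\Bigl(\bigotimes_iV_i\Bigr)P_1.
\]
Here $\bigotimes_iV_i=\Sigma W_A\Sigma^\dagger$ is a product of single-mode unitaries, and $P_1=\Sigma F_0\Theta P$ is passive.

\emph{Step 3: input interferometer.} Reconstruct each output mode of $\hat L^\dagger U_0$ on the probes $0,e_1,\dots,e_m$. In mode $i$ the states are $\approx V_i\ket0$ and $\approx V_i\ket{(P_1)_{ip}}$ for $p=1,\dots,m$. By (F4) we learn all products $\overline{(P_1)_{ip}}(P_1)_{iq}$ up to $\approx0$. These are the entries of the rank-one projectors associated with the rows of $P_1$. Fit a unitary matrix $\hat P$ to them. Each of its rows is $\approx$ the corresponding row of $P_1$ times a phase. Absorbing these phases into the $V_i$ gives
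\[
\hat L^\dagger U_0\hat P^\dagger\simeq\bigotimes_iV_i.
\]

\emph{Step 4: local gates and assembly.} Using the probes $\beta\hat P^\dagger e_i$, reconstruct $V_i\ket\beta$ on an $\eta$-net of the disc $|\beta|\le r$. Fit a single-mode unitary $\hat V_i$ that minimizes the largest trace distance to these estimates. Since $V_i$ is a candidate, $\hat V_i\ket\beta\approx V_i\ket\beta$ up to a phase on the net, and hence on the disc. Lemma~\ref{few}(a) gives $\hat V_i\simeq V_i$. Therefore
\[
\widetilde U=\hat G\hat L\Bigl(\bigotimes_i\hat V_i\Bigr)\hat P\simeq U.\qedhere
\]
\end{proof}

\section*{Supplemental Note II: Learning $t$-doped Gaussian unitaries}

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Step 1: counter-rotation.} Apply Lemma~\ref{white} to Eq.~\eqref{doped}. Then $U_0=W_XQ$, where $Q=LP$ is passive and $W_X=L(W\otimes1)L^\dagger$ acts on an unknown $k$-dimensional subspace $X$.

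\emph{Step 2: least-squares fit.} Let $a$ be the column of annihilation operators. For a $k$-dimensional subspace $X'$ and a unitary matrix $Q'$, define the nonnegative loss
\[
\mathcal L(X',Q')=\Ex_\alpha\,\bra\alpha U_0^\dagger\,(a-Q'\alpha)^\dagger(1-X')(a-Q'\alpha)\,U_0\ket\alpha.
\]
It is a polynomial in the entries of $X'$, $Q'$ and $\bar Q'$, whose coefficients are probe averages that we can estimate. So it is known up to $\approx0$ for all pairs at once. Since $\mathcal L(X,Q)=0$, a fitted minimizer satisfies $\mathcal L(\hat X,\hat Q)\approx0$.

Put $U_1=U_0\hat Q^\dagger=W_XQ_1$, with $Q_1=Q\hat Q^\dagger$. As $B$ is unitarily invariant,
\begin{equation}\label{loss}
\Ex_\alpha\,\bra\alpha U_1^\dagger\,(a-\alpha)^\dagger(1-\hat X)(a-\alpha)\,U_1\ket\alpha\approx0.
\end{equation}
Let $Y=X+\hat X$, of dimension at most $2k$. Outside $Y$, the output $U_1\ket\alpha$ is the coherent state with amplitude $(1-Y)Q_1\alpha$. Since $\Ex_\alpha\alpha\alpha^\dagger=J\cdot1$, those modes contribute $J\|(1-Y)(Q_1-1)\|_2^2$ to Eq.~\eqref{loss}. By (F3), $Q_1\approx Q_Y\oplus1$. The unitary
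\[
V=W_X\,(Q_Y\oplus1)
\]
acts on $Y$ alone. By (T2), $V\simeq U_1$, and $V\ket\alpha\approx U_1\ket\alpha$ for all $\alpha\in B$.

\emph{Step 3: few-mode tomography and assembly.} Write $\alpha_\perp=(1-\hat X)\alpha$. Let $f(\alpha)$ be the probability that the modes of $V\ket\alpha$ outside $\hat X$ are not in the state $\ket{\alpha_\perp}$. Equation~\eqref{loss} and the inequality $1-\ket0\bra0\le\hat n$ give $\Ex_\alpha f\approx0$. The function $f$ is $O(1)$-Lipschitz and depends only on $Y\alpha$. By (F1) and (F2), $f(\alpha)\approx0$ for every $|\alpha|\le r$. Thus $V\ket\alpha\approx\psi_\alpha\otimes\ket{\alpha_\perp}$ for some unit vectors $\psi_\alpha$ on $\hat X$.

Suppose $\alpha,\alpha'$ lie in this ball, with $\hat X\alpha=\hat X\alpha'$ and $|\alpha-\alpha'|\le1$. Unitarity gives
\[
\langle\alpha_\perp|\alpha'_\perp\rangle=\langle\alpha|\alpha'\rangle\approx\langle\psi_\alpha|\psi_{\alpha'}\rangle\,\langle\alpha_\perp|\alpha'_\perp\rangle.
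\]
The left side has modulus at least $e^{-1/2}$, so $\psi_\alpha\approx\psi_{\alpha'}$. Walking from $\alpha$ to $\hat X\alpha$ in $\lceil r\rceil$ steps yields
\begin{equation}\label{factor}
V\ket\alpha\approx\psi_{\hat X\alpha}\otimes\ket{\alpha_\perp}\qquad(|\alpha|\le r).
\end{equation}

The subspace $\hat X$ is known. Using Lemma~\ref{est}(c) and the probes $\hat Q^\dagger\beta$, reconstruct the state $\psi_\beta$ on an $\eta$-net of $\{\beta\in\hat X:|\beta|\le r\}$. Equation~\eqref{factor}, with the nearest net point, then predicts the state $V\ket\alpha$ up to $\approx0$ for every $|\alpha|\le r$.

Among all unitaries that act on some subspace of dimension at most $2k$, fit $\hat V$ to minimize the largest trace distance to these predictions. Since $V$ is a candidate, $\hat V\ket\alpha\approx V\ket\alpha$ up to a phase for all $|\alpha|\le r$. Together, $V$ and $\hat V$ act on at most $4k$ modes. Lemma~\ref{few}(a), applied to those modes, gives $\hat V\simeq V$. Therefore
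\[
\widetilde U=\hat G\hat V\hat Q\simeq U.\qedhere
\]
\end{proof}

\section*{Supplemental Note III: Necessary probe energy}

\begin{proof}[Proof of Proposition~\ref{lower}]
For a unit vector $u\in\C^m$, let $U_u$ apply the sign $-1$ when mode $u$ contains at least $N$ photons. It maps the admissible input $(\ket0+\ket N_u)/\sqrt2$ to an orthogonal state, so its distance from the identity channel is $2$. The learner's outputs on $U_u$ and on the identity must therefore differ by at least $\frac13$ in total variation.

Put $x=1/(2E_{\rm probe})$ and let $|\alpha|^2\le mE_{\rm probe}$. In $\ket\alpha$, the photon number of mode $u$ is Poisson with mean $\lambda=|u^\dagger\alpha|^2$. Markov's inequality gives $\|(U_u-1)\ket\alpha\|^2\le4(1+x)^{-N}e^{x\lambda}$. For uniformly random $u$,
\[
\Ex_u\lambda^s=\frac{s!\,|\alpha|^{2s}}{m(m+1)\cdots(m+s-1)}\le s!\,E_{\rm probe}^s,
\]
so $\Ex_ue^{x\lambda}\le2$.

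Replace the identity by $U_u$ one query at a time, starting from the last. The probe at the replaced query is distributed as in a run on the identity, independently of $u$. On average over $u$, each replacement thus changes the output distribution by at most $\sqrt8\,(1+x)^{-N/2}$. Hence $M\sqrt8\,(1+x)^{-N/2}\ge\frac13$, which implies the claim.
\end{proof}

\end{document}
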